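# Optimal Covariance Steering with Guard-Triggered Jumps: A Small-Noise Phase Transition to Rare Excursions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance steering for hybrid systems has been posed on a linear model that follows one mean trajectory through one sequence of jumps. This work treats the nonlinear problem, in which every sample path triggers its own jumps and the terminal mean and covariance are constrained. Noise of intensity $\epsilon\to0$ enters through the control channel, the boundary covariances are of order $\epsilon$, the number of jumps is bounded, and the terminal state lies in a compact set. We assume that the noise-free optimum is unique, transversal and nondegenerate, and that the relevant competing trajectories can be approximated by transversal ones. We prove that the order-$\epsilon$ term of the optimal cost, over all controllers, is the value of a finite-dimensional log-determinant program with one linear constraint per competing trajectory. The solution has two phases. If the terminal Riccati matrix of the linearized design satisfies these constraints, the linearized value is correct. Otherwise it is too large, and every asymptotically optimal controller misses the target by a fixed distance with probability of exact order $\epsilon$. Resets may be singular and may change the state dimension. The second phase is shown to occur for the bouncing ball with any positive gravity and any restitution in $(0,1]$.

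*Key words:* Stochastic control, covariance control, hybrid systems, small-noise asymptotics.

## 1 Introduction

A covariance specification is a direct way to limit the uncertainty of a controlled system. For linear dynamics, the cheapest controller that meets it is a linear feedback, available in closed form [3]. The state then remains Gaussian, so a small covariance makes large errors exponentially unlikely.

Systems with contact combine flows with jumps that the state itself triggers. Yu, Frias Franco, Johnson and Chen [18] brought covariance steering to this setting. They fix the jump times at those of a mean trajectory and replace each jump by its saltation matrix [11]. They solve the resulting Hybrid Covariance Steering (H-CS) problem in closed form for invertible jumps, and by convex optimization in general. In the underlying system, however, different samples can jump at different times and follow different mode sequences. What is the optimal controller for that system, and when does a linear model predict its cost?

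This work answers both questions as the noise intensity $\epsilon$ tends to zero. The setting is that of Section 3: matched noise, boundedly many jumps, a compact terminal set, and a unique, transversal, nondegenerate nominal trajectory. One further approximation condition is stated in Section 5 and proved there for a class of fully actuated impact systems. The optimal cost is

$$V_\epsilon=\bar c+\epsilon\max_{\Lambda\in K}D(\Lambda)+o(\epsilon).$$

Here $\bar c$ is the nominal cost and $D$ is the dual function of the H-CS problem with second-order terms included. The convex set $K$ consists of the terminal Riccati matrices for which the nominal trajectory stays *globally* optimal under the associated quadratic terminal cost. No expansion around the nominal trajectory detects $K$.

When the constraint $\Lambda\in K$ changes the maximizer, the optimal controller sends a fraction of order $\epsilon$ of its samples along other trajectories. These samples carry a fixed share of the covariance. Every controller with light terminal tails is then suboptimal at order $\epsilon$, which is the order of the entire covariance steering cost. In an explicit bouncing ball example, the H-CS value of this term is $4.86$ times the optimum.

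The closest works are [18] and its companion [19], which gives a path integral solution of hybrid problems without covariance constraints. Smooth nonlinear covariance steering has been approached by iterated linearization [14], by differential dynamic programming with the quadratic Lagrangian also used here [17], and by mixtures of linearizations [13]. The mixture components in [13] come from the boundary distributions. Khan and Pahlajani [10] prove a fluctuation theorem for an uncontrolled planar system with state-triggered resets. To our knowledge, the optimum over all controllers and its phase transition have not been identified before, even for smooth nonlinear systems, which are a special case here.

Several ingredients are classical. The local expansion adapts Fleming's method [8], and the estimate far from the nominal trajectory follows the variational approach of Boué and Dupuis [1]. For hybrid extremals and second-order jump conditions, see [4, 6]. In statistical physics, the concentration of a constrained moment on a vanishing fraction of the samples is known as condensation [2, 16].

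Section 2 collects two tools and Section 3 states the problem. Section 4 analyzes executions near the nominal trajectory. Section 5 proves the main theorem, Section 6 works out two examples, and Section 7 concludes.

## 2 Preliminaries

A prime denotes transposition. The letter $\kappa$ denotes a constant that may change from one argument to the next.

### 2.1 Controls as Path Measures

Let $\mathbb Q$ be the joint law of an initial state $X(0)\sim\mu$ and an independent Wiener process $W$ on $[0,T]$. Suppose that $\mathbb P$ has the same initial law and that $\mathrm{KL}(\mathbb P\|\mathbb Q)<\infty$. Then there is an adapted $u$ such that $W-\epsilon^{-1/2}\int_0^\cdot u\,dt$ is a $\mathbb P$-Wiener process and

$$\mathbb E_{\mathbb P}\int_0^T\tfrac12|u|^2dt=\epsilon\,\mathrm{KL}(\mathbb P\|\mathbb Q).\tag{1}$$

Conversely, any adapted control of finite energy, randomized or not, induces such a $\mathbb P$, and its energy is at least the right side of (1) [9, 12]. We therefore call these measures *controls*.

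**Lemma 1** (Gibbs principle, see [5]). *Let $U$ be measurable, finite and bounded below on an event $\mathcal E$. Suppose that $Z(x)=\mathbb E_{\mathbb Q}[e^{-U/\epsilon}1_{\mathcal E}\mid X(0)=x]$ is bounded away from zero on $\operatorname{supp}\mu$. Among controls with $\mathbb P(\mathcal E)=1$,*

$$\min\{\epsilon\,\mathrm{KL}(\mathbb P\|\mathbb Q)+\mathbb E_{\mathbb P}U\}=-\epsilon\int\log Z\,d\mu ,$$

*and the unique minimizer is $d\mathbb P^*=e^{-U/\epsilon}1_{\mathcal E}\,d\mathbb Q/Z(X(0))$.*

**Proof:** The objective equals the right side plus $\epsilon\,\mathrm{KL}(\mathbb P\|\mathbb P^*)$. $\square$

### 2.2 Limits of Concave Programs

**Lemma 2.** *Let finite concave functions $h_\epsilon$ on a Euclidean space converge pointwise to $h$ near $\theta^*$. Let $\theta^*$ be a strict local maximizer of $h$ on a closed convex set $\mathbb T$. Then, for small $\epsilon$, the superlevel sets of $h_\epsilon$ in $\mathbb T$ are bounded, and $\max_{\mathbb T}h_\epsilon\to h(\theta^*)$. If $\theta_\epsilon\in\mathbb T$ and $h_\epsilon(\theta_\epsilon)\to h(\theta^*)$, then $\theta_\epsilon\to\theta^*$.*

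**Proof:** The convergence is uniform on small balls around $\theta^*$ [15, Theorem 10.8]. On the intersection of $\mathbb T$ with any small sphere around $\theta^*$, we eventually have $h_\epsilon\le h_\epsilon(\theta^*)-\kappa$ with $\kappa>0$. By concavity, $h_\epsilon$ decreases at least linearly on $\mathbb T$ outside that sphere. All three claims follow. $\square$

## 3 Problem Formulation

### 3.1 Hybrid Executions and Plans

There are finitely many modes. Mode $j$ has a closed domain $\mathcal D_j\subset\mathbb R^{n_j}$, a running cost $\ell_j(t,x)\ge0$, and the flow

$$dX=f_j(t,X)\,dt+B_j(t,X)\,(u\,dt+\sqrt\epsilon\,dW).\tag{2}$$

The functions $f_j,B_j,\ell_j$ are smooth, $f_j$ and $B_j$ are uniformly Lipschitz in $x$, and $B_j$ is bounded. The guards are closed sets $G_{jk}\subset\mathbb R\times\mathcal D_j$, with continuous resets $R_{jk}:G_{jk}\to\mathcal D_k$.

An *execution* follows (2) until it first hits a guard, applies the reset, and continues in the new mode. A fixed rule breaks ties. We assume that a flow cannot leave its domain before hitting a guard. Mode indices are omitted when they are clear.

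Fix an integer $N$, an initial mode, a terminal mode of dimension $n$, and a compact set $\mathcal Y\subset\mathbb R^n$. Let $\mathcal A$ be the event that the execution makes at most $N$ jumps in $[0,T]$ and ends in the terminal mode with $X(T)\in\mathcal Y$.

A *plan* $\omega$ is a noise-free trajectory from a given state $m_0$, with control $u\in L^2$, that meets these same requirements. Its arcs stay in their domains and are joined by resets at guard points, at times $0\le t_1\le\dots\le t_k\le T$. A plan may touch a guard without jumping, because limits of executions can do so. Its endpoint is $y(\omega)$ and its cost is

$$J(\omega)=\int_0^T\big(\tfrac12|u|^2+\ell\big)dt.$$

To compare two trajectories, extend each arc to $[0,T]$ by constants. Their *distance* is the largest difference between corresponding jump times or corresponding arcs, the latter in the supremum norm. It is infinite if the mode sequences differ.

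A plan is *regular* if the following hold.

- The jump times are distinct and lie in $(0,T)$, the control is smooth on each closed arc, and $y(\omega)\in\operatorname{int}\mathcal Y$.
- Each arc meets the guards of its mode only at its last point, and the final arc does not meet them.
- Near each jump point there is only one guard. It is a smooth hypersurface $\{g=0\}$, its reset $R$ is smooth, and $\partial_tg+\partial_xg\,\dot x^-\ne0$.

Let $\mathcal R$ be the closure of $\{(y(\omega),J(\omega)):\omega\text{ regular}\}$.

### 3.2 Covariance Steering with Guard-Triggered Jumps

The initial law $\mu_\epsilon$ lives on the initial domain. It has mean $m_0$ and covariance $\epsilon\Sigma_0+o(\epsilon)$ with $\Sigma_0\succeq0$, and its support shrinks to $m_0$. A Gaussian truncated at radius $\epsilon^{1/4}$ is an example. Fix $m_T$ and $\Sigma_T\succ0$, and write $\mathcal L=\int_0^T\ell\,dt$.

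**Problem 1.** Find

$$V_\epsilon=\inf_{\mathbb P}\ \mathcal J(\mathbb P),\qquad\mathcal J(\mathbb P)=\mathbb E_{\mathbb P}\Big[\int_0^T\tfrac12|u|^2dt+\mathcal L\Big],$$

subject to $\mathbb P(\mathcal A)=1$, $\mathbb E X(T)=m_T$, and one of

$$\operatorname{Cov}X(T)=\epsilon\Sigma_T\quad\text{(case E)},\qquad\operatorname{Cov}X(T)\preceq\epsilon\Sigma_T\quad\text{(case I)}.$$

As in [17], only moments are prescribed. For the linear Gaussian model of [18], case E has the same solution as prescribing a Gaussian terminal law.

*Assumptions and Notations.* We treat both cases together. Let $\mathbb S$ be the set of symmetric $n\times n$ matrices in case E, and of positive semidefinite ones in case I. We write $d=y-m_T$, or $d=X(T)-m_T$ inside an expectation. The Hamiltonian is $H=\ell+p'f-\frac12|B'p|^2$.

**(A1)** There is a regular plan $\bar\omega$ ending at $m_T$, called the nominal plan, that is a normal extremal. That is, $u=-B'p$ and $\dot p=-\partial_xH'$ on each arc, and at each jump, for some scalar $\lambda$,

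$$p^-=\partial_xR'p^++\lambda\,\partial_xg',\qquad H^-=H^+-(p^+)'\partial_tR-\lambda\,\partial_tg.\tag{3}$$

Put $\bar c=J(\bar\omega)$ and $p_T=p(T)$. Along $\bar\omega$, let $A=\partial_x\partial_pH$ and $Q=\partial_x^2H$. At a jump, a perturbation $\xi$ shifts the jump time by $\tau$ and the jump point $(t,x)$ by $\zeta$, where

$$\tau=-\frac{\partial_xg\,\xi}{\partial_tg+\partial_xg\,\dot x^-},\qquad\zeta=(\tau,\ \xi+\tau\dot x^-).$$

Define the saltation matrix $\Xi$ and a symmetric matrix $\Omega$ by

$$\begin{aligned}\Xi\xi&=\partial_xR\,\xi+\tau(\partial_tR+\partial_xR\,\dot x^--\dot x^+),\\ \xi'\Omega\xi&=\zeta'\nabla^2\big((p^+)'R+\lambda g\big)\zeta+2\tau(\partial_xH^--\partial_xH^+\Xi)\xi+\tau^2(\eta^--\eta^+).\end{aligned}\tag{4}$$

Here $\nabla$ acts on $(t,x)$, and $\eta^\pm=\partial_tH^\pm+\partial_xH^\pm\dot x^\pm$. The *accessory problem* has dynamics and cost

$$\dot\xi=A\xi+Bv,\quad\xi^+=\Xi\xi^-,\qquad I=\tfrac12\int_0^T(|v|^2+\xi'Q\xi)\,dt+\tfrac12\sum_{\rm jumps}(\xi^-)'\Omega\xi^-.\tag{5}$$

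**(A2)** System (5) can reach every $\xi(T)$ from $\xi(0)=0$. For some $\kappa>0$, $I\ge\kappa\|v\|_{L^2}^2$ whenever $\xi(0)=0$ and $\xi(T)=0$.

**(A3)** Every plan other than $\bar\omega$ that ends at $m_T$ costs more than $\bar c$.

No rank condition is imposed on $\Xi$, and the individual modes need not be controllable.

For $\mathcal E\subset\mathcal A$ and a continuous function $\varphi$ on $\mathcal Y$, define

$$Z_\epsilon(x;\mathcal E,\varphi)=\mathbb E_{\mathbb Q}\big[e^{-(\mathcal L+\varphi(X(T)))/\epsilon}1_{\mathcal E}\mid X(0)=x\big].$$

**Lemma 3.**

*(a) Any sequence of plans of bounded cost has a subsequence converging to a plan whose cost is at most the lower limit of the costs.*

*(b) Let $\mathcal P$ be a set of plans and $\rho>0$. Let $\mathcal B$ consist of the trajectories at distance at least $\rho$ from $\mathcal P$. Then*

$$\liminf_{\epsilon\to0}\ \inf_{x\in\operatorname{supp}\mu_\epsilon}-\epsilon\log Z_\epsilon(x;\mathcal A\cap\mathcal B,\varphi)\ \ge\inf_{\text{plans }\omega\in\mathcal B}\{J(\omega)+\varphi(y(\omega))\}.$$

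*(c) If $(y,\gamma)\in\mathcal R$, there are controls $\mathbb P_\epsilon$ with $\mathbb P_\epsilon(\mathcal A)=1$, $\mathcal J(\mathbb P_\epsilon)\to\gamma$, and $X(T)\to y$ in probability.*

**Proof:** See Appendix A. $\square$

## 4 Results Near the Nominal Plan

By (A2), the minimum of $I$ between fixed endpoints is a quadratic form

$$\tfrac12\xi_0'E\xi_0-\xi_T'\Gamma\xi_0+\tfrac12\xi_T'C\xi_T.$$

Let $\mathcal O=\{\Lambda=\Lambda':\Lambda+C\succ0\}$, $M=(\Lambda+C)^{-1}$ and $\Theta=\Gamma\Sigma_0\Gamma'$. Consider the Riccati equation

$$-\dot\Pi=A'\Pi+\Pi A-\Pi BB'\Pi+Q,\qquad\Pi^-=\Xi'\Pi^+\Xi+\Omega,\qquad\Pi(T)=\Lambda.\tag{6}$$

**Lemma 4.** *For $\Lambda\in\mathcal O$, equation (6) has a solution on $[0,T]$, and*

$$\Psi(\Lambda):=\tfrac12\operatorname{Tr}(\Pi(0)\Sigma_0)+\tfrac12\int_0^T\operatorname{Tr}(B'\Pi B)\,dt=\Psi_0+\tfrac12\log\det(\Lambda+C)-\tfrac12\operatorname{Tr}(M\Theta),$$

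*where $\Psi_0$ does not depend on $\Lambda$.*

**Proof:** See Appendix B. $\square$

Thus $\Psi$ is strictly concave, with gradient $\frac12\Sigma_\Lambda$, where $\Sigma_\Lambda=M+M\Theta M$. For $\Sigma\succ0$, define

$$F(\Sigma)=\max_{\Lambda\in\mathbb S\cap\mathcal O}\{\Psi(\Lambda)-\tfrac12\operatorname{Tr}\Lambda\Sigma\},\qquad D(\Lambda)=\Psi(\Lambda)-\tfrac12\operatorname{Tr}\Lambda\Sigma_T.$$

The maximized function tends to $-\infty$ at $\partial\mathcal O$ and at infinity, so it has a unique maximizer $\Lambda_\Sigma$. We write $\Lambda_0=\Lambda_{\Sigma_T}$.

Completing the square shows that $F(\Sigma_T)=D(\Lambda_0)$ is the optimal cost of covariance steering for (5) with unit matched noise. The optimal feedback is $v=-B'\Pi\xi$ with $\Pi(T)=\Lambda_0$. When $\Omega=0$, this is the H-CS problem of [18], up to normalization. In case E, solving $\Sigma_\Lambda=\Sigma_T$ gives a formula of the type found in [3, 18]:

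$$\Lambda_0=-C+\Sigma_T^{-1/2}\Big[\tfrac12\mathrm I+\big(\tfrac14\mathrm I+\Sigma_T^{1/2}\Theta\Sigma_T^{1/2}\big)^{1/2}\Big]\Sigma_T^{-1/2}.\tag{7}$$

Let the *tube* $\mathcal T_\rho$ be the event that the execution is at distance less than $\rho$ from $\bar\omega$. For small $\rho$, $\mathcal T_\rho\subset\mathcal A$. To a multiplier $\theta=(q,\Lambda)$ associate the terminal cost

$$\varphi_\theta(y)=(p_T+\sqrt\epsilon\,q)'d+\tfrac12d'\Lambda d.$$

**Lemma 5.** *Assume (A1) and (A2), and let $\mathcal N\subset\mathcal O$ be compact. For every sufficiently small $\rho$, the following hold for all $\Lambda\in\mathcal N$ and $q\in\mathbb R^n$.*

*(a) Every plan at distance less than $\rho$ from $\bar\omega$ satisfies $J(\omega)+\varphi_{0,\Lambda}(y(\omega))\ge\bar c$.*

*(b) $-\epsilon\log Z_\epsilon(x;\mathcal T_\rho,\varphi_\theta)\to\bar c$ uniformly on $\operatorname{supp}\mu_\epsilon$, and*

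$$-\epsilon\int\log Z_\epsilon(x;\mathcal T_\rho,\varphi_\theta)\,d\mu_\epsilon=\bar c+\epsilon\big(\Psi(\Lambda)-\tfrac12q'Mq\big)+o(\epsilon).$$

**Proof:** See Appendix C. $\square$

The rescaled dual function of Problem 1 is

$$D_\epsilon(\theta)=-\int\log Z_\epsilon(x;\mathcal A,\varphi_\theta)\,d\mu_\epsilon-\frac{\bar c}\epsilon-\tfrac12\operatorname{Tr}\Lambda\Sigma_T.$$

Let $D^\rho_\epsilon$ be the same function with $\mathcal T_\rho$ in place of $\mathcal A$. By Lemma 5(b) and compactness of $\mathcal Y$, both are finite and smooth for all $\theta$ once $\epsilon$ is small. By Lemma 1 they are concave. Moreover,

$$D_\epsilon\le D^\rho_\epsilon,\qquad D^\rho_\epsilon(q,\Lambda)\to D(\Lambda)-\tfrac12q'Mq\quad\text{for }\Lambda\in\mathcal N.\tag{8}$$

**Theorem 1 (Exact solution at small positive noise).** *Assume (A1) and (A2). For small $\epsilon$, $D_\epsilon$ attains its maximum over $\mathbb R^n\times\mathbb S$ at some $\theta_\epsilon$, and $V_\epsilon=\bar c+\epsilon D_\epsilon(\theta_\epsilon)$. The unique optimal control is*

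$$d\mathbb P^*_\epsilon=\frac{e^{-(\mathcal L+\varphi_{\theta_\epsilon}(X(T)))/\epsilon}\,1_{\mathcal A}}{Z_\epsilon(X(0);\mathcal A,\varphi_{\theta_\epsilon})}\,d\mathbb Q.$$

**Proof:** Take $\mathcal N$ to be a neighborhood of $\Lambda_0$. By (8) and Lemma 2, $D_\epsilon$ has bounded superlevel sets in $\mathbb R^n\times\mathbb S$, so a maximizer $\theta_\epsilon=(q_\epsilon,\Lambda_\epsilon)$ exists. The partial gradients there are

$$\mathbb E d/\sqrt\epsilon\qquad\text{and}\qquad\tfrac12(\mathbb E\,dd'/\epsilon-\Sigma_T),$$

with expectations under $\mathbb P^*_\epsilon$. The first-order conditions say that $\mathbb P^*_\epsilon$ is feasible and that $\mathbb E\varphi_{\theta_\epsilon}=\frac\epsilon2\operatorname{Tr}\Lambda_\epsilon\Sigma_T$. For any feasible $\mathbb P$, Lemma 1 gives

$$\mathcal J(\mathbb P)\ge\mathcal J(\mathbb P)+\mathbb E_{\mathbb P}\varphi_{\theta_\epsilon}-\tfrac\epsilon2\operatorname{Tr}\Lambda_\epsilon\Sigma_T\ge\bar c+\epsilon D_\epsilon(\theta_\epsilon).$$

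Equality holds throughout exactly when $\mathbb P=\mathbb P^*_\epsilon$. $\square$

It would be natural to expect $\Lambda_\epsilon\to\Lambda_0$. The next section finds the actual limit.

## 5 Results over All Mode Sequences

Assume (A1)–(A3) throughout this section.

### 5.1 A Finite-Dimensional Convex Program

Let $c(y)$ be the least cost of a plan ending at $y$, with $c(y)=\infty$ if there is none. Define the reduced cost

$$r(y)=c(y)-\bar c+p_T'd.$$

Define $r_\rho\ge r$ in the same way, using only plans at distance at least $\rho$ from $\bar\omega$. By Lemma 3(a), both functions are lower semicontinuous and bounded below on $\mathcal Y$. By (A3), $r_\rho(m_T)>0$.

The new constraint set is

$$K=\{\Lambda\in\mathbb S:\ r(y)+\tfrac12d'\Lambda d\ge0\ \text{ for all }y\in\mathcal Y\}.$$

It is closed and convex. A matrix $\Lambda\in\mathbb S$ belongs to $K$ exactly when $\bar\omega$ minimizes $J+\varphi_{0,\Lambda}$ over all plans. For $\Lambda\in K$, the endpoints of the other minimizers form the set

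$$\mathcal Z(\Lambda)=\{y\in\mathcal Y\setminus\{m_T\}:\ r(y)+\tfrac12d'\Lambda d=0\}.$$

**Lemma 6.**

*(a) $D$ has a unique maximizer $\Lambda_*$ on $K\cap\mathcal O$, and $\mathcal Z:=\mathcal Z(\Lambda_*)$ is compact.*

*(b) A matrix $\Lambda\in K\cap\mathcal O$ equals $\Lambda_*$ if and only if there is a finite measure $\nu\ge0$ on $\mathcal Z(\Lambda)$ with*

$$\Sigma_\Lambda+\int dd'\,\nu(dy)+\Upsilon=\Sigma_T,\tag{9}$$

*where $\Upsilon=0$ in case E, and $\Upsilon\succeq0$ with $\operatorname{Tr}\Lambda\Upsilon=0$ in case I. Such a $\nu$ is called an excursion measure. There is one supported on at most $n(n+1)/2$ points.*

*(c) Over finite measures $\nu\ge0$ on $\mathcal Y$ with $\int dd'\,\nu(dy)\prec\Sigma_T$,*

$$D(\Lambda_*)=\min_\nu\Big\{F\Big(\Sigma_T-\int dd'\,\nu(dy)\Big)+\int r\,\nu(dy)\Big\}.\tag{10}$$

*Every excursion measure attains this minimum, and the maximizer defining $F$ is then $\Lambda_*$.*

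*(d) The following are equivalent: $\Lambda_0\in K$; $D(\Lambda_*)=D(\Lambda_0)$; $\nu=0$ is an excursion measure.*

**Proof:** See Appendix D. $\square$

Formula (10) divides the covariance budget into two parts. One part is steered by the linear model. The other is spent on samples that end at $y$ with probability $\epsilon\,\nu(dy)$. To realize these samples we need one more assumption.

**(A4)** $(y,c(y))\in\mathcal R$ for every $y\in\mathcal Z$.

This holds if each point of $\mathcal Z$ is reached optimally by a regular plan. It is automatic for the following class, whose plans may graze the guard or slide along it.

**Proposition 1.** *Consider one mode with state $(z,v)\in\mathbb R^k\times\mathbb R^k$ and dynamics $\dot z=v$, $\dot v=f+Bu$, where $B$ is square and invertible. Let the domain be $\{z_1\ge0\}$, the guard $\{z_1=0,v_1\le0\}$, and the reset $v_1\mapsto-ev_1$ with $0<e\le1$. Suppose that $m_0$ and $\mathcal Y$ lie in $\{z_1>0\}$, and that $\mathcal Y$ is convex with $m_T$ in its interior. Then $(y(\omega),J(\omega))\in\mathcal R$ for every plan $\omega$.*

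**Proof:** See Appendix E. $\square$

### 5.2 Matching Upper and Lower Bounds

**Lemma 7.** *Let $(y_i,\gamma_i)\in\mathcal R$ and $w_i\ge0$ be finitely many pairs and weights such that $\Sigma=\Sigma_T-\sum w_id_id_i'\succ0$. Then*

$$\limsup_{\epsilon\to0}\frac{V_\epsilon-\bar c}\epsilon\le F(\Sigma)+\sum w_i(\gamma_i-\bar c+p_T'd_i).$$

*If $(V_\epsilon-\bar c)/\epsilon$ converges to the right side, then $\theta_\epsilon\to(0,\Lambda_\Sigma)$.*

**Proof:** Take $\mathcal N$ to be a neighborhood of $\Lambda_\Sigma$, and put $w=\sum w_i$. Let $\mathbb P_{i,\epsilon}$ be the controls of Lemma 3(c). For given $\theta$, mix them, with weights $\epsilon w_i$, into the minimizer of $\mathcal J+\mathbb E\varphi_\theta$ on the tube. Since $\mathcal J$ is convex in $\mathbb P$, Lemma 1 gives $D_\epsilon\le h_\epsilon$, where

$$h_\epsilon(\theta)=(1-\epsilon w)D^\rho_\epsilon(\theta)+\sum w_i\Big[\mathcal J(\mathbb P_{i,\epsilon})-\bar c+\mathbb E_{\mathbb P_{i,\epsilon}}\varphi_\theta-\tfrac\epsilon2\operatorname{Tr}\Lambda\Sigma_T\Big].$$

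These functions are concave. By (8), they converge on $\mathbb R^n\times\mathcal N$ to

$$\Psi(\Lambda)-\tfrac12\operatorname{Tr}\Lambda\Sigma-\tfrac12q'Mq+\sum w_i(\gamma_i-\bar c+p_T'd_i),$$

which has a strict maximum over $\Lambda\in\mathbb S$, $q\in\mathbb R^n$ at $(0,\Lambda_\Sigma)$. By Theorem 1, $(V_\epsilon-\bar c)/\epsilon\le h_\epsilon(\theta_\epsilon)\le\max h_\epsilon$. Both claims follow from Lemma 2. $\square$

For a feasible family $\mathbb P_\epsilon$, define the normalized second moment inside the tube and the normalized terminal law outside it:

$$\Sigma^\rho_\epsilon=\epsilon^{-1}\mathbb E[dd'1_{\mathcal T_\rho}],\qquad\nu^\rho_\epsilon=\epsilon^{-1}\mathbb P_\epsilon\big(\{X(T)\in\cdot\}\setminus\mathcal T_\rho\big).$$

**Lemma 8.** *Let $\mathcal N$ and $\rho$ be as in Lemma 5, with $\mathcal N$ nonempty. Let $\mathbb P_\epsilon$ be feasible with $\mathcal J(\mathbb P_\epsilon)\le\bar c+O(\epsilon)$. Then $\nu^\rho_\epsilon$ has bounded mass. Consider any sequence $\epsilon\to0$ along which $\Sigma^\rho_\epsilon\to\Sigma^b$ and $\nu^\rho_\epsilon\to\nu$ weakly, and put $\Upsilon=\Sigma_T-\Sigma^b-\int dd'\,\nu(dy)$. For every $\Lambda\in\mathcal N$,*

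$$\begin{aligned}\liminf\frac{\mathcal J(\mathbb P_\epsilon)-\bar c}\epsilon&\ge\Psi(\Lambda)-\tfrac12\operatorname{Tr}\Lambda\Sigma^b+\int r_\rho\,\nu(dy)\\&=D(\Lambda)+\tfrac12\operatorname{Tr}\Lambda\Upsilon+\int\big(r_\rho+\tfrac12d'\Lambda d\big)\nu(dy).\end{aligned}\tag{11}$$

*Here $\Upsilon=0$ in case E and $\Upsilon\succeq0$ in case I.*

**Proof:** We use different terminal costs inside and outside the tube. Let $\psi$ be continuous on $\mathcal Y$ with $\psi<r_\rho$. Apply Lemma 1 on $\mathcal A$ with

$$U=\mathcal L+p_T'd+\tfrac12d'\Lambda d\,1_{\mathcal T_\rho}-\psi(X(T))\,1_{\mathcal T_\rho^c}.$$

The function $r_\rho-\psi$ has a positive lower bound. By Lemma 3(b), executions outside the tube contribute at most $e^{-(\bar c+\kappa)/\epsilon}$ to $Z$, for some $\kappa>0$. By Lemma 5(b), this is exponentially smaller than the contribution of the tube. Since $\mathbb E d=0$, we obtain

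$$\frac{\mathcal J(\mathbb P_\epsilon)-\bar c}\epsilon\ge\Psi(\Lambda)-\tfrac12\operatorname{Tr}\Lambda\Sigma^\rho_\epsilon+\int\psi\,\nu^\rho_\epsilon(dy)+o(1).\tag{12}$$

As $r_\rho(m_T)>0$, we may take $\psi=\kappa_1-\kappa_2|d|^2$ with $\kappa_1>0$ small and $\kappa_2$ large. Feasibility gives $\int|d|^2\nu^\rho_\epsilon(dy)\le\operatorname{Tr}\Sigma_T$ and $\Sigma^\rho_\epsilon\preceq\Sigma_T$. Hence (12) bounds the mass of $\nu^\rho_\epsilon$.

Now pass to the limit in (12), and let $\psi$ increase to the lower semicontinuous function $r_\rho$. Monotone convergence gives (11). The claim about $\Upsilon$ is the limit of the covariance constraint. $\square$

### 5.3 The Phase Transition

A feasible family is *asymptotically optimal* if $\mathcal J(\mathbb P_\epsilon)=V_\epsilon+o(\epsilon)$. It is *light-tailed* if

$$\mathbb P_\epsilon(|X(T)-m_T|>\delta)=o(\epsilon)\quad\text{for every }\delta>0.$$

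For example, any family with $\mathbb E|d|^4=O(\epsilon^2)$, as for a Gaussian, is light-tailed.

**Theorem 2 (Main results).** *Assume (A1)–(A4), and let $\rho>0$ be sufficiently small.*

*(i) Optimal cost. $V_\epsilon=\bar c+\epsilon D(\Lambda_*)+o(\epsilon)$, and $\theta_\epsilon\to(0,\Lambda_*)$.*

*(ii) Structure. For every asymptotically optimal family, $\Sigma^\rho_\epsilon\to\Sigma_{\Lambda_*}$, and every limit point of the bounded family $\nu^\rho_\epsilon$ is an excursion measure. Except with probability $o(\epsilon)$, the execution lies within distance $\rho$ of a plan minimizing $J+\varphi_{0,\Lambda_*}$.*

*(iii) Cost of light tails. Every light-tailed feasible family costs at least $\bar c+\epsilon D(\Lambda_0)+o(\epsilon)$, and some such family attains this cost. Hence a light-tailed asymptotically optimal family exists if and only if $\Lambda_0\in K$.*

*(iv) Two phases. If $\mathcal Z$ is empty, then $\Lambda_*=\Lambda_0$ and $\mathbb P^*_\epsilon(\mathcal T_\rho^c)\le e^{-\kappa/\epsilon}$ for some $\kappa>0$ and all small $\epsilon$. If $\Lambda_0\notin K$, there is $\delta>0$ such that every asymptotically optimal family satisfies*

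$$0<\liminf_{\epsilon\to0}\frac{\mathbb P_\epsilon(|X(T)-m_T|>\delta)}\epsilon\le\limsup_{\epsilon\to0}\frac{\mathbb P_\epsilon(|X(T)-m_T|>\delta)}\epsilon<\infty.\tag{13}$$

**Proof:** Let $\mathcal N$ contain neighborhoods of $\Lambda_*$ and $\Lambda_0$.

(i) By (A4), Lemma 7 applies to a finitely supported excursion measure with $\gamma_i=c(y_i)$. By Lemma 6(c), the resulting upper bound is $D(\Lambda_*)$, and $\Lambda_\Sigma=\Lambda_*$.

For the lower bound, apply (11) to $\mathbb P^*_\epsilon$ with $\Lambda=\Lambda_*$, along convergent subsequences. The last two terms in its second line are nonnegative because $\Lambda_*\in K$. This proves the expansion. Convergence of $\theta_\epsilon$ follows from Lemma 7.

(ii) For an asymptotically optimal family, the left side of (11) is $D(\Lambda_*)$. At $\Lambda=\Lambda_*$, both nonnegative terms must therefore vanish. So $\operatorname{Tr}\Lambda_*\Upsilon=0$, and $\nu$ is carried by $\mathcal Z$, because $r_\rho\ge r$ and $r_\rho(m_T)>0$.

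Also, $\Lambda_*$ maximizes the right side of the first line of (11) over $\mathcal N$, and it is an interior point. Setting the gradient to zero gives $\Sigma^b=\Sigma_{\Lambda_*}$. Thus (9) holds for every limit point.

Let $\mathcal B$ consist of the trajectories at distance at least $\rho$ from all minimizers of $J+\varphi_{0,\Lambda_*}$. By Lemma 3(a), $J+\varphi_{0,\Lambda_*}\ge\bar c+2\kappa$ on plans in $\mathcal B$, for some $\kappa>0$. Put $\Lambda_s=\Lambda_*+s\mathrm I$ with $s>0$ small, and apply Lemma 1 on $\mathcal A$ with

$$U=\mathcal L+\varphi_{0,\Lambda_s}(X(T))-\kappa1_{\mathcal B}.$$

Since $r_\rho+\frac12d'\Lambda_sd>0$ on $\mathcal Y$, Lemma 3(b) shows that both $\mathcal B$ and the rest of $\mathcal T_\rho^c$ contribute negligibly to $Z$. As in (12), we get

$$\kappa\limsup\epsilon^{-1}\mathbb P_\epsilon(\mathcal B)\le D(\Lambda_*)-D(\Lambda_s).$$

Letting $s\to0$ gives $\mathbb P_\epsilon(\mathcal B)=o(\epsilon)$.

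(iii) It suffices to consider sequences with cost at most $\bar c+O(\epsilon)$. For a light-tailed family, each limit $\nu$ is carried by $\{m_T\}$. Then (11) with $\Lambda=\Lambda_0$ gives the lower bound.

The proof of Theorem 1, applied to $D^\rho_\epsilon$, gives feasible controls supported in $\mathcal T_\rho$. By (8) and Lemma 2, their cost is $\bar c+\epsilon D(\Lambda_0)+o(\epsilon)$. Letting $\rho\to0$ slowly with $\epsilon$ makes them light-tailed. The last claim follows from Lemma 6(d).

(iv) If $\mathcal Z$ is empty, then $\nu=0$ is an excursion measure, so $\Lambda_*=\Lambda_0$. Moreover, $r_\rho+\frac12d'\Lambda_*d$ has a positive lower bound. By (i), $\varphi_{\theta_\epsilon}\to\varphi_{0,\Lambda_*}$ uniformly on $\mathcal Y$. Lemmas 3(b) and 5(b) therefore give

$$\mathbb P^*_\epsilon(\mathcal T_\rho^c)\le\sup_{x\in\operatorname{supp}\mu_\epsilon}\frac{Z_\epsilon(x;\mathcal A\setminus\mathcal T_\rho,\varphi_{\theta_\epsilon})}{Z_\epsilon(x;\mathcal T_\rho,\varphi_{\theta_\epsilon})}\le e^{-\kappa/\epsilon}.$$

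If $\Lambda_0\notin K$, choose $0<\delta<\operatorname{dist}(m_T,\mathcal Z)$. By (ii) and Lemma 6(d), every limit point of $\nu^\rho_\epsilon$ gives positive mass to the open set $\{|d|>\delta\}$. This proves the first inequality in (13). Chebyshev's inequality proves the last. $\square$

**Remark 1.** Assumption (A4) is unnecessary when $\Lambda_0\in K$, since $\nu=0$ can then be used in the upper bound.

It is also unnecessary for (13) if a single regular plan satisfies $J+\varphi_{0,\Lambda_0}<\bar c$. Indeed, $\nabla F(\Sigma_T)=-\frac12\Lambda_0$, so Lemma 7 with a small weight on this plan gives an upper bound below $D(\Lambda_0)$. Then (11) at $\Lambda_0$ forces every limit $\nu$ to charge $\{r_\rho+\frac12d'\Lambda_0d<0\}$. This set is bounded away from $m_T$.

**Remark 2.** The set $K$ contains every $\Lambda\succeq s\mathrm I$ for some large $s$ (Appendix D). By (7), sufficiently tight covariance targets therefore have $\mathcal Z=\emptyset$, in both cases E and I.

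In the opposite direction, excursions appear whenever a second family of plans with a different cost gradient is nearly as cheap as the nominal plan. This is the situation near a change of optimal gait.

**Corollary 1.** *Suppose that $\mathcal Y$ contains the ball $|d|\le\delta$, and that $r\le\gamma+b'd+L|d|^2$ there, with $\gamma>0$, $b\ne0$ and $L\ge0$. Put $s=b'\Sigma_Tb$. If $2\gamma|\Sigma_Tb|\le\delta s$, then*

$$D(\Lambda_0)-D(\Lambda_*)\ge\frac s{8\gamma}-\frac L2\operatorname{Tr}\Sigma_T-\max_{\Sigma_T/2\preceq\Sigma\preceq\Sigma_T}\{F(\Sigma)-F(\Sigma_T)\}.$$

**Proof:** In (10), use one atom at $d=-2\gamma\Sigma_Tb/s$ with weight $w=s/(8\gamma^2)$. Then $w\,dd'\preceq\Sigma_T/2$ and $w(\gamma+b'd)=-s/(8\gamma)$. $\square$

## 6 Examples

Both examples use the bouncing ball of [18], with unit mass and $\ell=0$:

$$dz=v\,dt,\qquad dv=(u-g)\,dt+\sqrt\epsilon\,dW,\qquad v^+=-ev^-\ \text{ on }\{z=0,\ v\le0\}.$$

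Here $g$ denotes gravity. We take $N\ge1$ and a compact convex set $\mathcal Y\subset\{z>0\}$ whose interior contains the terminal points named below. Proposition 1 gives (A4). All conclusions hold in both cases E and I.

### 6.1 Elastic Impact: Skipping the Bounce

Let $g=0$, $e=1$, $T=1$ and $0<\sigma<1$. Take

$$m_0=\begin{bmatrix}1\\-2\end{bmatrix},\quad\Sigma_0=0,\quad m_T=\begin{bmatrix}1\\\sigma\end{bmatrix},\quad\Sigma_T=\tfrac12G,\quad G=\begin{bmatrix}1/3&1/2\\1/2&1\end{bmatrix}.$$

The matrix $G$ is the Gramian of the double integrator, so the task is to halve the open-loop covariance.

Changing the sign of the state after each bounce unfolds any plan into a double integrator trajectory of the same cost. Put $a=(1,2)'$ and $\|y\|^2=y'G^{-1}y$. A plan ending at $y$ costs at least $\frac12\|y-a\|^2$ if it has an odd number of bounces. Otherwise it costs at least

$$\tfrac12\|y+a\|^2=\tfrac12\|y-a\|^2+4y_2.$$

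At $m_T$ the first bound is the smaller one. It is attained only by the unfolded cubic $1-2t-(2-\sigma)t^2(1-t)$, whose derivative is at most $-\sigma$. The nominal plan thus has one transversal bounce.

Here $p^-=-p^+$ and $p_T=-G^{-1}(m_T-a)$. Formula (4) gives $\Xi=-\mathrm I$ and $\Omega=0$, and $Q=0$. Hence (A1)–(A3) hold, the accessory problem is exactly the H-CS model, and

$$D(\Lambda)=\tfrac12\log\det(\mathrm I+G\Lambda)-\tfrac14\operatorname{Tr}\Lambda G,\qquad\Lambda_0=G^{-1}.$$

Let $M_*=\frac12G-\frac{1-\sigma}8aa'$ and $\Lambda=M_*^{-1}-G^{-1}$. The eigenvalues of $G^{-1}M_*$ are $1/2$ and $\sigma/2$, so $\Lambda\succ0$. The bounds above give

$$r(y)+\tfrac12d'\Lambda d\ge\tfrac12d'M_*^{-1}d+\min\{0,\ 4\sigma+4d_2\}\ge0.$$

Apart from $d=0$, the middle expression vanishes only at $d=-\sigma a$, that is, at $y_*=(1-\sigma,-\sigma)'$. Equality is attained there by

$$z(t)=(1-t)(1-t+t^2)+(1-\sigma)t^2(2-t)>0,$$

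which never touches the wall. Equation (9) holds with mass $(1-\sigma)/(8\sigma^2)$ at $y_*$. So $\Lambda=\Lambda_*$, this excursion measure is unique, and

$$D(\Lambda_0)=\log2-\tfrac12,\qquad D(\Lambda_*)=\log2-\tfrac12\log\sigma-\frac1{2\sigma}.$$

By Theorem 2, every asymptotically optimal controller skips the bounce with probability

$$\frac{1-\sigma}{8\sigma^2}\,\epsilon+o(\epsilon).$$

In the limit, these samples carry the fraction $1-\sigma$ of the terminal velocity variance. For $\sigma=1/2$, the comparison is as follows.

| | H-CS model | Exact problem |
|---|---|---|
| Coefficient of $\epsilon$ in the cost | $\log2-\frac12\approx0.193$ | $\frac32\log2-1\approx0.040$ |
| Probability of no bounce | $0$ | $\epsilon/4+o(\epsilon)$ |
| Share of velocity variance from those samples | $0$ | $1/2$ |

### 6.2 Any Gravity and Restitution: Dropping a Hovering Ball

Let $g>0$, $0<e\le1$, $T>0$, $\Sigma_0\succeq0$ and $\Sigma_T\succ0$ be arbitrary, and let $m_0=m_T=(h,0)'$. Hovering with $u=g$ satisfies (A1) and (A2), with $p=(0,-g)'$ and $\bar c=g^2T/2$. Its accessory problem does not depend on $h$.

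Any plan between these states has the form $z=h\tilde z$, where $\tilde z$ is a trajectory for unit height. Momentum balance gives

$$J-\bar c=h^2\alpha-h\beta,\qquad\alpha=\tfrac12\int\ddot{\tilde z}^2dt,\qquad\beta=g(1+e)\sum|\tilde v^-|.$$

Impacts do not increase speed, so $|\tilde v|\le\sqrt{2T\alpha}$. Consequently $\beta\le2gN\sqrt{2T\alpha}$, and $\alpha\ge1/(2T^3)$ for trajectories that touch the floor. By Lemma 3(a), the ratio $\beta/\alpha$ attains a maximum $h_*\in(0,\infty)$ over these trajectories. For $h>h_*$, hovering is the unique optimum, which is (A3).

Fix a maximizer $\tilde z$. It is optimal at height $h_*$, so after its last contact it is a cubic. This cubic is not constant and ends at $(1,0)$, so

$$b=h\,\big(-\tilde z^{(3)}(T),\ \ddot{\tilde z}(T)\big)'\ne0.$$

Move the endpoint of $h\tilde z$ by a small $d$, using a cubic correction on a fixed short final interval. Integration by parts gives

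$$r(m_T+d)\le h\alpha(h-h_*)+b'd+L|d|^2,$$

where $L$ and the allowed size of $d$ are uniform for $h$ near $h_*$. By Corollary 1, for $h$ slightly above $h_*$,

$$D(\Lambda_0)-D(\Lambda_*)\ge\frac\kappa{h-h_*},\qquad\kappa>0.$$

Plans without an impact form a strictly convex linear-quadratic problem, so every minimizer of $J+\varphi_{0,\Lambda_*}$ other than hovering has an impact. For an open interval of heights, Theorem 2 therefore shows that every asymptotically optimal controller drops the ball to the floor with probability of exact order $\epsilon$. The coefficient of $\epsilon$ lost by light-tailed controllers is unbounded as $h\downarrow h_*$.

## 7 Conclusion

Under (A1)–(A4), the small-noise limit of nonlinear hybrid covariance steering is a linear covariance steering problem coupled to finitely many deterministic excursions. The linear model alone gives the optimal cost exactly when the nominal plan is globally optimal for the terminal cost $\varphi_{0,\Lambda_0}$. This test is a deterministic trajectory optimization problem, although a global one. When it fails, optimality under a covariance constraint forces large errors with probability of order $\epsilon$. The price of excluding them is $\epsilon(D(\Lambda_0)-D(\Lambda_*))+o(\epsilon)$.

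The analysis does not cover unmatched noise, an unbounded number of jumps, or nominal plans with grazing or simultaneous contacts.

## A Proof of Lemma 3

*Compactness.* Define a $\delta$-plan like a plan, with two changes. It starts within $\delta$ of $m_0$, and the integral equation of each arc contains an additive continuous error of supremum norm at most $\delta$.

Take $\delta_k$-plans of bounded cost with $\delta_k\to0$. Along a subsequence, the mode sequence is constant, the jump times converge, and the controls converge weakly in $L^2$.

Suppose that the initial points of some arc converge. Gronwall's inequality bounds these arcs, and after subtracting the errors they are equicontinuous. A further subsequence converges uniformly, and the limit solves the noise-free equation. Domains and guards are closed and resets are continuous, so the limit jump is allowed and the initial points of the next arc converge. By induction the limit is a plan. The cost is lower semicontinuous by weak lower semicontinuity of the $L^2$ norm. This proves (a).

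*Proof of (b).* Let $\kappa$ be any number below the right side. By compactness, there is $\delta>0$ such that $J+\varphi\ge\kappa$ for all $\delta$-plans in $\mathcal B$.

If $Z_\epsilon(x;\mathcal A\cap\mathcal B,\varphi)>0$, Lemma 1 with $\mu=\delta_x$ expresses $-\epsilon\log Z_\epsilon$ as $\mathcal J+\mathbb E\varphi$ for a control supported in $\mathcal A\cap\mathcal B$. Since $B$ is bounded, Doob's inequality shows that its execution is a $\delta$-plan except with probability $O(\epsilon/\delta^2)$, uniformly in $x\in\operatorname{supp}\mu_\epsilon$ for small $\epsilon$. On the exceptional event, cost plus $\varphi$ is at least $\min\varphi$. Hence $-\epsilon\log Z_\epsilon\ge\kappa-o(1)$.

*Stability of regular plans.* Let $\omega$ be regular. For each arc, take uniformly bounded and uniformly Lipschitz feedbacks that converge uniformly, as $\epsilon\to0$, to a feedback reproducing the control along that arc. Use them while the mode sequence agrees with that of $\omega$, and use zero afterwards. We claim that the execution converges to $\omega$ in probability, uniformly over $X(0)\in\operatorname{supp}\mu_\epsilon$.

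Suppose that the starting time and state of an arc converge, and let $t_i$ be the end time of that arc in $\omega$. Continue the arc and the diffusion slightly beyond $t_i$, ignoring guards. The inequalities of Gronwall and Doob give uniform convergence in probability.

For small $s>0$, the arc has positive distance from all guards up to time $t_i-s$, and $g$ has opposite signs at $t_i\pm s$. With probability tending to one, the diffusion therefore hits the correct guard within time $s$ of $t_i$. Continuity of the reset completes the induction. The final arc stays away from the guards, which proves the claim.

*Proof of (c).* For a regular plan, extend its control smoothly beyond each arc and use it as the feedback above. Call the resulting law $\mathbb P^u$ and its Wiener process $W^u$. Given $X(0)$, condition on a small tube $\mathcal T\subset\mathcal A$ around the plan. On $\mathcal T$, the conditioned law $\mathbb P_\epsilon$ satisfies

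$$\epsilon\log\frac{d\mathbb P_\epsilon}{d\mathbb Q}=\tfrac12\int|u|^2dt+\sqrt\epsilon\int u'dW^u-\epsilon\log\mathbb P^u(\mathcal T\mid X(0)).$$

The conditional probability tends to one uniformly, and $u$ and $\mathcal L$ are bounded on $\mathcal T$. Thus $\mathcal J(\mathbb P_\epsilon)\to J(\omega)$ and $X(T)\to y(\omega)$ in probability. A diagonal argument extends this to $\mathcal R$. $\square$

## B Proof of Lemma 4

Let $\xi(0)=0$. Write a control as $v=v_y+v_0$, where $v_y$ is the minimizer of $I$ with the same endpoint $y$. Then $v_y$ is linear in $y$, and

$$I(v)+\tfrac12y'\Lambda y=\tfrac12y'(\Lambda+C)y+I(v_0).$$

This form is coercive on $L^2$.

Now start the problem from $\xi$ at any later time $s$, on either side of a jump. The part of the cost that is quadratic in $v$ is the restriction of the above form to controls vanishing before $s$. The other coefficients are bounded uniformly in $s$. So the optimal value is bounded in absolute value by $\kappa|\xi|^2$, uniformly in $s$.

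While $\Pi$ exists on $[s,T]$, completing the square shows that this value is $\frac12\xi'\Pi(s)\xi$. Hence $\Pi$ cannot escape. Minimizing over the endpoint gives $\Pi(0)=E-\Gamma'M\Gamma$.

Let $\Phi$ be the transition matrix of $A-BB'\Pi$, including the saltation matrices. For $\xi(0)=0$, the total cost is $\frac12\|v+B'\Pi\xi\|^2_{L^2}$. Its minimum subject to $\xi(T)=y$ is given by the inverse of the closed-loop Gramian, and it also equals $\frac12y'M^{-1}y$. Therefore

$$\int_0^T\Phi(T,t)BB'\Phi(T,t)'dt=M.\tag{14}$$

By (6), the derivative of $\Pi(t)$ with respect to $\Lambda$ in direction $\Delta$ is $\Phi(T,t)'\Delta\Phi(T,t)$. By (14), the derivative of $\int\operatorname{Tr}(B'\Pi B)dt$ is then $\operatorname{Tr}(\Delta M)$. This is also the derivative of $\log\det(\Lambda+C)$. Since $\mathcal O$ is convex, the formula follows. $\square$

## C Proof of Lemma 5

*Step 1: a local Hamilton–Jacobi solution.* For small $a\in\mathbb R^n$, we construct smooth functions $S(t,x;a)$, one near each closed nominal arc, such that

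$$\partial_tS+H(t,x,\partial_xS')=0,\qquad S^-(t,x)=S^+(t,R(t,x))\ \text{ on the guard},\tag{15}$$

and $S(T,y)=(p_T+a)'d+\frac12d'\Lambda d$. At $a=0$, they will satisfy $\partial_xS'=p$ and $\partial_x^2S=\Pi$ along $\bar\omega$.

We work backward in time. On an arc, propagate the data from its final time by the characteristics of $H$. The nominal extremal is one of them, and the Hessian along it obeys the differential equation in (6). The Jacobian of the projection to $x$ solves $\dot Y=(A-BB'\Pi)Y$, so it stays invertible by Lemma 4. Thus $S$ is smooth in a neighborhood of the closed arc.

At a jump, (3) says that $(-H^-,p^-)$ is compatible with the data $S^+(t,R)$ on the guard. Transversality says that the guard is noncharacteristic. The local Cauchy theorem [7, Section 3.2] gives $S^-$ in a full neighborhood of the jump point.

It remains to identify its Hessian. The function $S^--S^+(t,R)-\lambda g$ vanishes on the guard and has zero gradient at the jump point. Its second derivative along the tangent vector $\zeta$ therefore vanishes:

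$$\zeta'\nabla^2S^-\zeta=(\zeta^+)'\nabla^2S^+\zeta^++\zeta'\nabla^2\big((p^+)'R+\lambda g\big)\zeta,\qquad\zeta^+=(\tau,\ \Xi\xi+\tau\dot x^+).$$

Differentiating (15) gives $\nabla^2S\,(1,\dot x)=-(\partial_tH,\partial_xH)'$. Hence

$$\zeta'\nabla^2S^-\zeta=\xi'\partial_x^2S^-\xi-2\tau\,\partial_xH^-\xi-\tau^2\eta^-,$$

and likewise after the jump, with $\Xi\xi$ in place of $\xi$. By (4), $\partial_x^2S^-=\Xi'\Pi^+\Xi+\Omega=\Pi^-$, so the induction continues.

The construction is smooth in $(a,\Lambda)$. By compactness, one tube radius works for all $\Lambda\in\mathcal N$ and all small $a$.

*Step 2: proof of (a).* Along a plan in the tube, with $a=0$,

$$\frac{d}{dt}S+\tfrac12|u|^2+\ell=\tfrac12|u+B'\partial_xS'|^2\ge0,$$

and $S$ is continuous across jumps. Equality holds for $\bar\omega$. Integration gives $S(0,m_0;0)=\bar c$ and proves (a).

*Step 3: dependence on $a$.* By (15), the vector $b=\partial_aS'$ is constant along characteristics and across jumps, and it equals $d$ at time $T$. Along $\bar\omega$ we therefore have $b=0$ and

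$$\frac{d}{dt}\partial_xb=-\partial_xb\,(A-BB'\Pi),\qquad\partial_xb^-=\partial_xb^+\,\Xi.$$

So $\partial_xb=\Phi(T,t)$. Differentiating (15) twice in $a$ gives $\frac d{dt}\partial_a^2S=\partial_xb\,BB'\partial_xb'$, with no jumps and zero terminal value. By (14), $\partial_a^2S(0,m_0;0)=-M$.

Now set $a=\sqrt\epsilon\,q$ and expand $S(0,x;a)$ to second order. Terms linear in $x-m_0$ integrate to zero. Also $\int|x-m_0|^3d\mu_\epsilon=o(\epsilon)$, because the support shrinks. Thus

$$\int S(0,x;\sqrt\epsilon\,q)\,d\mu_\epsilon=\bar c+\tfrac\epsilon2\operatorname{Tr}(\Pi(0)\Sigma_0)-\tfrac\epsilon2q'Mq+o(\epsilon).\tag{16}$$

*Step 4: proof of (b).* Extend each $S$ smoothly with compact support, and put $u=-B'\partial_xS'$, with $u=0$ after an unscheduled jump. Under $\mathbb Q$, Itô's formula on each arc and (15) give, on $\mathcal T_\rho$,

$$\mathcal L+\varphi_\theta(X(T))=S(0,X(0);a)+\tfrac12\int|u|^2dt-\sqrt\epsilon\int u'dW+\epsilon\chi,$$

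where $\chi=\frac12\int\operatorname{Tr}(B'\partial_x^2S\,B)\,dt$. The random jump times produce no extra terms, because $S$ matches on the guards. Since $u$ is bounded, Girsanov's theorem yields

$$Z_\epsilon(x;\mathcal T_\rho,\varphi_\theta)=e^{-S(0,x;a)/\epsilon}\ \mathbb E_{\mathbb P^u}\big[e^{-\chi}1_{\mathcal T_\rho}\mid X(0)=x\big].$$

By the stability statement in Appendix A, the last factor tends to $\exp(-\frac12\int\operatorname{Tr}(B'\Pi B)dt)$, uniformly on $\operatorname{supp}\mu_\epsilon$. Together with (16), this proves (b). $\square$

## D Proof of Lemma 6

For every $\Lambda\in\mathcal O$,

$$r(y)+\tfrac12d'\Lambda d\ge0\quad\text{for }y\text{ near }m_T.\tag{17}$$

For plans in a small tube this is Lemma 5(a). For the others it follows from $r_\rho(m_T)>0$ and lower semicontinuity.

(a) By (17) and the lower bound on $r$, every $\Lambda\succeq s\mathrm I$ lies in $K\cap\mathcal O$ when $s$ is large. The function $D$ is strictly concave and tends to $-\infty$ at $\partial\mathcal O$ and at infinity. So $\Lambda_*$ exists and is unique.

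Applying (17) to $\Lambda_*-\kappa\mathrm I$, for small $\kappa>0$, shows that

$$r+\tfrac12d'\Lambda_*d\ge\tfrac\kappa2|d|^2\quad\text{near }m_T.\tag{18}$$

Hence $\mathcal Z$ is bounded away from $m_T$. It is compact by lower semicontinuity.

(b), (c) For $\Lambda\in K\cap\mathcal O$ and any $\nu$ allowed in (10), the definition of $F$ gives

$$F\Big(\Sigma_T-\int dd'\,\nu(dy)\Big)+\int r\,\nu(dy)\ge D(\Lambda)+\int\big(r+\tfrac12d'\Lambda d\big)\nu(dy)\ge D(\Lambda).$$

If $\nu$ is carried by $\mathcal Z(\Lambda)$ and (9) holds, both inequalities are equalities. Indeed, (9) is the optimality condition for the maximum defining $F$. This proves sufficiency in (b). It also proves (c) once an excursion measure is shown to exist.

Consider the convex cone generated by the matrices $dd'$ with $y\in\mathcal Z$ and, in case I, the matrices $\xi\xi'$ with $|\xi|=1$ and $\Lambda_*\xi=0$. The generators form a compact set with trace bounded away from zero, so the cone is closed.

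Suppose that $\Delta=\Sigma_T-\Sigma_{\Lambda_*}$ lies outside this cone. Separation gives a symmetric $U$ that has $\operatorname{Tr}U\Delta<0$ and pairs nonnegatively with every generator. After adding a small multiple of the identity, we may assume that these pairings are strictly positive.

We claim that $\Lambda_*+sU\in K$ for small $s>0$.

- Near $m_T$, the required inequality follows from (18).
- On a neighborhood of $\mathcal Z$, it follows from $d'Ud>0$.
- On the remaining compact set, $r+\frac12d'\Lambda_*d$ has a positive lower bound.
- In case I, $\Lambda_*+sU\succeq0$ because $U$ is positive definite on $\ker\Lambda_*$.

But the derivative of $D$ in direction $U$ is $-\frac12\operatorname{Tr}U\Delta>0$, a contradiction. So $\Delta$ lies in the cone, which is (9). Carathéodory's theorem for cones bounds the number of atoms by $n(n+1)/2$.

(d) Equation (9) with $\nu=0$ is the optimality condition for $D$ on $\mathbb S\cap\mathcal O$. The unique maximizer there is $\Lambda_0$, so each of the three statements is equivalent to $\Lambda_*=\Lambda_0$. $\square$

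## E Proof of Proposition 1

Delete all jumps with $v_1=0$, since they do not change the state. The remaining jumps occur at distinct times in $(0,T)$, with $v_1^-<0<v_1^+$. Each arc is a curve $z$ in the Sobolev space $H^2$ with $z_1\ge0$.

On each arc, choose a smooth curve $z^\circ$ with $z_1^\circ>0$ in the open interval and with the same end positions and velocities as $z$. The one exception is time $T$, where we let its state be $m_T$. For $0<s<1$, the curve $(1-s)z+sz^\circ$ has positive height inside each arc. At each end of an arc, either $z_1>0$ or $v_1\ne0$. By convexity, its terminal state lies in $\operatorname{int}\mathcal Y$.

Approximate this curve in $H^2$, arc by arc, by smooth curves with the same end data. Convergence in $H^2$ implies convergence in $C^1$, so these properties persist and the approximations are regular plans. The controls $u=B^{-1}(\ddot z-f)$ converge in $L^2$. Letting $s\to0$ proves the claim. $\square$
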